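# Edge-Connectivity under Hard Budgets via Iterative Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $k$-edge-connected spanning subgraph problem with $d$ nonnegative linear budgets, none of which may be exceeded. Whenever the cut relaxation is feasible, we find in polynomial time a $(k-d-7)$-edge-connected spanning subgraph within all budgets. The number $d$ is part of the input. A loss of $d-1$ is unavoidable relative to this relaxation. For $d\le 3$ our loss is 2 if $k$ is even and 3 if $k$ is odd. Previous algorithms with a loss independent of $k$ and of the graph handle a single budget.

## 1 Introduction

Consider a loopless undirected multigraph $G=(V,E)$ with $n\ge2$ vertices. We write $\delta(S)$ for the set of edges leaving $S$, $E(S)$ for the edges inside $S$, and $E(S,T)$ for the edges between disjoint sets $S$ and $T$. For $x\in\mathbb R^E$ and $A\subseteq E$, let $x(A)=\sum_{e\in A}x_e$.

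In the problem *Budgeted $k$-ECSS* we are given an integer $k$, rational length vectors $l^1,\dots,l^d\ge0$ and budgets $L_1,\dots,L_d$. We seek a $k$-edge-connected spanning subgraph within all budgets, that is, a solution to

$$\begin{aligned}
x(\delta(S))&\ge k &&\forall\ \emptyset\ne S\subsetneq V, &&(1)\\
l^i\cdot x&\le L_i && i=1,\dots,d, &&(2)\\
x_e&\in\{0,1\} &&\forall e\in E. &&(3)
\end{aligned}$$

Relaxing (3) to $0\le x_e\le1$ gives a system that we call (LP). A cost to be minimized counts as one of the $d$ lengths, with its fractional optimum as the budget.

For arbitrary pairwise connectivity requirements, Krysta [6] extended Jain's iterative rounding [5] to one cost and one further length, exceeding each by a factor of at most 3. Laddha, Singh and Vempala [8] obtained the factor $d$ for all $d\ge2$, which is tight for the relaxation. For the uniform requirement $k$, Taziki and Vakilian [12] obtained an expected factor $O(\log k\log d)$ relative to an integral solution. All these algorithms overspend. One can respect the budgets by scaling the fractional solution down before applying [8], but the guaranteed connectivity then falls to $\lfloor k/d\rfloor$.

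Much more is known for $d=1$. Hershkowitz, Klein and Zenklusen [4] respect a single budget with connectivity $k-10$, and Nutov and Cohen [11] with connectivity $k-4$. Kumar and Swamy [7] achieve $k-2$ for even $k$ and $k-3$ for odd $k$; see also Nutov [10].

We ask how much connectivity each further hard budget costs. Relative to (LP), the answer is one unit per budget, up to an additive constant in total. We round any feasible (LP) to a $(k-d-7)$-edge-connected spanning subgraph within all budgets (Theorem 4), while no rounding can guarantee more than $k-d+1$ (Proposition 1). If edges may be bought repeatedly, we can instead keep connectivity $k$ and exceed each budget by a factor of at most $1+(d+7)/k$. Our results are for the uniform requirement $k$ only.

Our starting point is the closing question of [6]. It asks for applications of relaxations whose adjacent extreme points have large entries, possibly at the same position. We show that the relaxation of [7] is of this kind: until the target connectivity is reached, every face of dimension at most 2 has a new coordinate identically equal to 1. Three budgets can therefore be handled with the guarantee that [7] gives for one. For larger $d$ we need a different relaxation, whose analysis is the main part of the paper.

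## 2 Polyhedral theorems

Unless stated otherwise, a *set* is a nonempty proper subset of $V$. For the point $x\in[0,1]^E$ under consideration, let
$$F=\{e:x_e=1\},\qquad R=\{e:0<x_e<1\},\qquad \varphi(S)=|\delta(S)\cap F|.$$
Let $y$ equal $x$ on $R$ and 0 elsewhere, so that $x(\delta(S))=\varphi(S)+y(\delta(S))$. Let $\chi(S)\in\mathbb R^R$ be the incidence vector of $\delta(S)\cap R$. The span of a family of sets means the span of these vectors.

For a polytope $P\subseteq[0,1]^E$ containing $x$, let $\dim_P(x)$ be the dimension of the smallest face containing $x$. It equals $|R|$ minus the rank of the constraints tight at $x$, restricted to the coordinates in $R$. The budgets enter our arguments through the following observation, which is the argument of [6, Lemma 2].

**Lemma 1.** *If $x$ is an extreme point of $P\cap\{z:l^i\cdot z\le L_i,\ i=2,\dots,d\}$, then $\dim_P(x)\le d-1$.*

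*Proof.* Otherwise some nonzero direction of the face is orthogonal to $l^2,\dots,l^d$, and $x$ can be moved both ways along it. □

Two sets $S,T$ *cross* if their four *corners*
$$C_1=S\cap T,\quad C_2=S\setminus T,\quad C_3=V\setminus(S\cup T),\quad C_4=T\setminus S$$
are nonempty. The pairs $C_1,C_3$ and $C_2,C_4$ are *opposite*, and the other pairs are *adjacent*. For every $z\in\mathbb R^E$,
$$z(\delta(S))+z(\delta(T))=z(\delta(C_1))+z(\delta(C_3))+2z(E(C_2,C_4)),\tag{4}$$
and the same holds with the opposite pairs exchanged. This implies:

**(U)** Suppose that $x(\delta(S))=x(\delta(T))=k$ and that two opposite corners $C,C'$ have $x(\delta(C)),x(\delta(C'))\ge k$. Then both values equal $k$, and $\chi(S)+\chi(T)=\chi(C)+\chi(C')$.

A family is *cross-free* if no two of its members cross. The next two lemmas are forms of the uncrossing and counting arguments of [5, 6].

**Lemma 2.** *Let $\mathcal T$ be a family of sets. Suppose that for all crossing $S,T\in\mathcal T$, the vector $\chi(T)$ is a linear combination of $\chi(S)$ and the vectors of the corners that belong to $\mathcal T$. Then some cross-free subfamily of $\mathcal T$ has the same span as $\mathcal T$.*

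*Proof.* Take a maximal cross-free subfamily $\mathcal L$. Suppose that some $T\in\mathcal T$ has $\chi(T)$ outside its span, and choose such a $T$ crossing the fewest members of $\mathcal L$. By maximality, $T$ crosses some $S\in\mathcal L$.

If $Q\in\mathcal L$ does not cross $T$, then $Q$ or its complement lies inside a corner of $S,T$, so $Q$ crosses no corner. The set $S$ crosses no corner either. Thus every corner crosses fewer members of $\mathcal L$ than $T$ does. The corners in $\mathcal T$ therefore have their vectors in the span of $\mathcal L$, and then so does $T$, a contradiction. □

Let $\mathcal L$ be a nonempty cross-free family with linearly independent vectors. Replace each member by its side avoiding a fixed vertex, and add $V$. Inclusion orders these sets as a tree with $|\mathcal L|$ edges. For a node $t$, let $W_t$ be its set minus the sets of its children. The $W_t$, some of which may be empty, partition $V$. Deleting a tree edge divides $V$ into a member of $\mathcal L$ and its complement. We regard this tree as unrooted.

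**Lemma 3.** *Suppose also that $y(\delta(S))$ is an integer for all $S\in\mathcal L$. Then $|\delta(W_t)\cap R|\ge2$ for each node $t$ of degree 2. Moreover, any numbers $\nu_t$ satisfy*
$$\sum_t\nu_t-2|\mathcal L|\ \ge\ 6+\sum_{\deg t=1}(\nu_t-4)+\sum_{\deg t=2}(\nu_t-2)+\sum_{\deg t\ge3}\nu_t.\tag{5}$$

*Proof.* The two cuts at a node $t$ of degree 2 have sides $S\subseteq S'$ with $S'\setminus S=W_t$. The vector $\chi(S')-\chi(S)$ is $\pm1$ on $\delta(W_t)\cap R$ and 0 elsewhere. It is nonzero and has an integer inner product with $y$, so it has at least two nonzero entries.

A tree with $n_1$ leaves and $n_2$ nodes of degree 2 has at most $n_1-2$ other nodes. Hence $|\mathcal L|\le2n_1+n_2-3$, which is (5). □

### 2.1 A first theorem: three budgets

For $H\subseteq E$, the relaxation of Kumar and Swamy is
$$P(H)=\{z\in[0,1]^E:\ z_e=1\ \ \forall e\in H,\quad z(\delta(S))\ge k\ \text{ for all sets $S$ with }|\delta(S)\cap H|\le k-3\}.$$

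**Theorem 1.** *Let $k$ be even, and suppose that $(V,H)$ is not $(k-2)$-edge-connected. For every nonempty face of $P(H)$ of dimension at most 2, there is an edge $e\notin H$ with $z_e=1$ on the whole face.*

*Proof.* Take $x$ in the relative interior of the face. A coordinate equal to 1 at $x$ equals 1 on the face. So it suffices to assume $F=H$ and to deduce $\dim_{P(H)}(x)\ge3$.

Put $g=k-\varphi$ and $\mathcal T=\{S:y(\delta(S))=g(S)\ge3\}$. The hypothesis of Lemma 2 holds by [7, Lemma 3.2], and we include a short proof. Let $S,T\in\mathcal T$ cross. If two opposite corners have $g\ge3$, use (U). Otherwise two adjacent corners have $g\le2$. After complementing or exchanging $S$ and $T$, these are $C_1$ and $C_2$.

Since $k$ is even, $g(S)\equiv g(C_1)+g(C_2)\pmod2$. Together with $g(S)\ge3$, this gives $g(S)\ge g(C_1)+g(C_2)$. By (4), both $g(C_1)+g(C_3)$ and $g(C_2)+g(C_4)$ are at least $g(S)+g(T)$. Hence $g(C_3),g(C_4)\ge4$, and
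$$\begin{aligned}
y(\delta(C_3))+y(\delta(C_4))&\ge g(C_3)+g(C_4)\ \ge\ g(S)+2g(T)\\
&\ge y(\delta(S))+2y(E(C_3,C_4))\ =\ y(\delta(C_3))+y(\delta(C_4)).
\end{aligned}$$
Equality holds throughout. So $C_3,C_4\in\mathcal T$ and $\chi(C_3)+\chi(C_4)=\chi(S)+2\chi(T)$. This relation can be solved for either $\chi(S)$ or $\chi(T)$, as required.

Let $\mathcal L\subseteq\mathcal T$ be a cross-free basis of the span of $\mathcal T$, so that $\dim_{P(H)}(x)=|R|-|\mathcal L|$. A set with $g(S)\ge3$ exists, and every such set has $|\delta(S)\cap R|\ge4$. This settles the case $\mathcal L=\emptyset$. Otherwise let $\nu_t$ count the ends of edges of $R$ in $W_t$. All summands on the right of (5) are nonnegative, so $2|R|-2|\mathcal L|\ge6$. □

### 2.2 A theorem for any number of budgets

For the rest of Section 2, let $d\ge4$ and
$$\lambda=k-d-7\ge1,\qquad p=\lfloor k/2\rfloor-2,\qquad N=d+\tfrac52.$$
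Note that $k-5\le2p\le k-4$.

A set $S$ is *deficient* if $\varphi(S)<\lambda$. A *core* is an inclusion-minimal deficient set. We have $\varphi(S\setminus T)+\varphi(T\setminus S)\le\varphi(S)+\varphi(T)$. So if neither of two deficient sets contains the other, one of their differences is deficient. In particular, the cores are pairwise disjoint.

As in [4, 11], we contract tight sets, and we drop the constraint of a contracted vertex when few fractional edges meet it. With many budgets, however, a set to be contracted may contain many fractional edges. We keep these edges as variables and protect the inside of the set by spanning tree packing inequalities.

For $U\subseteq V$ and $A\subseteq E(U)$, let $\kappa_U(A)$ be the number of components of $(U,E(U)\setminus A)$. Call $U$ *packed* by $z$ if
$$z(A)\ge p\,(\kappa_U(A)-1)\qquad\forall A\subseteq E(U).\tag{6}$$
In this case $z(E(X,U\setminus X))\ge p$ for all $\emptyset\ne X\subsetneq U$.

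A *state* $(x,\mathcal B)$ consists of a point $x\in[0,1]^E$ and a partition $\mathcal B$ of $V$ into at least three *blocks*. A block is *light* if at most three edges of $R$ have an end in it, and *heavy* otherwise. A set is *aligned* if it is a union of blocks. An aligned set is *wide* if both it and its complement contain at least two blocks. Let $P(x,\mathcal B)$ consist of all $z\in[0,1]^E$ such that

$$\begin{aligned}
&z_e=x_e &&\text{for all } e\notin R, &&(7)\\
&z(\delta(S))\ge k &&\text{for every wide set } S, &&(8)\\
&z(\delta(B))\ge k &&\text{for every heavy block } B,\text{ with equality if }|B|\ge2, &&(9)\\
&B\text{ is packed by }z &&\text{for every block } B. &&(10)
\end{aligned}$$

The state is *valid* if the following conditions hold.

- **(V1)** $x\in P(x,\mathcal B)$.
- **(V2)** Every light block $B$ has $\varphi(B)\ge k-2$. If $|B|\ge2$, it also has $\varphi(B)+|\delta(B)\cap R|\le k+2$.
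- **(V3)** No block with at least two vertices contains a deficient set.

In a valid state, every aligned set $S$ has $x(\delta(S))\ge k-2$. Every block $B$ with $|B|\ge2$ has $x(\delta(B))\le k+2$.

**Lemma 4.** *Let $(x,\mathcal B)$ be valid.*

*(a) Every aligned set $S$ with $x(\delta(S))=k$ is packed by $x$.*

*(b) Every deficient set $T$ has $x(\delta(T))\ge k-\frac{11}2$, and hence $y(\delta(T))\ge N$.*

*Proof.* (a) Let $B_1,\dots,B_s$ be the blocks in $S$, and let $A\subseteq E(S)$. Put $A_i=A\cap E(B_i)$, and let $A_0$ be the rest of $A$. In the graph $(S,E(S)\setminus A)$, make each $B_i$ connected by adding $\kappa_{B_i}(A_i)-1$ auxiliary edges inside it. The resulting components $Q_1,\dots,Q_j$ are aligned, and
$$\kappa_S(A)-1\le(j-1)+\sum_{i=1}^s(\kappa_{B_i}(A_i)-1).$$
By (10), it suffices to show $x(A_0)\ge p(j-1)$, which is clear for $j=1$. All edges of $G$ between different $Q_h$ belong to $A_0$. So for $j\ge2$,
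$$2x(A_0)\ge\sum_{h=1}^jx(\delta(Q_h))-k\ge j(k-2)-k\ge(j-1)(k-4)\ge2p(j-1).$$

(b) Say that $T$ splits a block if the block meets both $T$ and $V\setminus T$. If $T$ splits no block, then $x(\delta(T))\ge k-2$. If it splits at least two, then (10) gives $x(\delta(T))\ge2p\ge k-5$.

Suppose that $T$ splits exactly one block $B$. Both $T$ and $V\setminus T$ are deficient, so by (V3) neither lies inside $B$. Thus $X=T\setminus B$ and $Y=V\setminus(T\cup B)$ are nonempty aligned sets, and
$$2x(E(X,Y))=x(\delta(X))+x(\delta(Y))-x(\delta(B))\ge k-6.$$
The edges inside $B$ contribute at least $p$ more to $\delta(T)$. Hence $x(\delta(T))\ge k/2-3+p\ge k-\frac{11}2$.

Finally, subtracting $\varphi(T)\le\lambda-1=k-d-8$ gives $y(\delta(T))\ge N$. □

A wide set $S$ is *mergeable* if $x(\delta(S))=k$ and no subset of $S$ is deficient.

**Theorem 2.** *Let $(x,\mathcal B)$ be a valid state with at least three cores and no mergeable set. Then $\dim_{P(x,\mathcal B)}(x)\ge d$.*

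*Proof.* For $X\subseteq V$, put $w(X)=\sum_{v\in X}y(\delta(\{v\}))$. By Lemma 4(b), every deficient set has $w\ge N$. We will show that the weight $3N$ supplied by three cores forces dimension at least $N-3$.

*Step 1: constraints inside a block.* For a block $B$, let $i(B)=|E(B)\cap R|$ and $o(B)=|\delta(B)\cap R|$. Let $\Delta(B)$ be $i(B)$ minus the rank, on $R$, of the tight inequalities (6) for $B$. We claim that
$$\Delta(B)\ge i(B)/2\qquad\text{and}\qquad\Delta(B)\ge y(E(B)).\tag{11}$$

We use the usual chain argument for matroid polytopes; see, e.g., [2]. The function $\kappa_B$ is supermodular, so the tight edge sets are closed under union and intersection. The empty edge set is tight. Take a maximal chain $\emptyset=A_0\subset\dots\subset A_s$ of tight edge sets. For any tight $A$, the edge sets $A\cup A_s$ and $(A\cap A_h)\cup A_{h-1}$ are tight. By maximality, $A$ is therefore a union of differences $A_h\setminus A_{h-1}$.

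The rank is thus at most the number of differences that meet $R$. Each difference has integer $y$-value. If it contains $m\ge1$ edges of $R$, then $m\ge2$ and its $y$-value is at most $m-1$. Edges of $R$ outside $A_s$ add nothing to the rank. Summing proves (11).

Call $B$ *charged* if it is heavy, $x(\delta(B))=k$ and $o(B)\ge1$. Define
$$\nu(B)=\begin{cases}o(B)+2\Delta(B)-2&\text{if $B$ is charged,}\\ o(B)+2\Delta(B)&\text{otherwise.}\end{cases}$$
We have $w(B)=y(\delta(B))+2y(E(B))$. So by (11), an uncharged block satisfies $\nu(B)\ge\max\{o(B),w(B)\}$.

A charged block satisfies $\nu(B)\ge o(B)+i(B)-2\ge2$. Moreover, $y(\delta(B))$ is an integer smaller than $o(B)$, so $\nu(B)\ge w(B)-1$. Combine these two bounds with weights $\frac13$ and $\frac23$. We conclude that every block, charged or not, satisfies
$$\nu(B)\ge\tfrac23\,w(B).\tag{12}$$

*Step 2: uncrossing.* Let $\mathcal T$ consist of the sets $S$ with $x(\delta(S))=k$ that are wide sets, heavy blocks, or complements of heavy blocks. A wide member of $\mathcal T$ is not mergeable, so it contains a deficient set. By Lemma 4(b), at least $N>6$ edges of $R$ have an end in it. In particular, it is not the union of two light blocks.

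If $S,T\in\mathcal T$ cross, then they and their complements are wide members of $\mathcal T$. So no two adjacent corners are both light blocks, and some opposite pair contains no light block. Each corner of this pair is wide or a heavy block. Thus (U) applies, and Lemma 2 gives a cross-free family with the same span as $\mathcal T$. Let $\mathcal L$ be a maximal linearly independent subfamily of its wide members.

The tight constraints (8) and (9) have rank at most $|\mathcal L|$ plus the number of charged blocks. Since $2|R|=\sum_B(o(B)+2i(B))$, we obtain
$$2\dim_{P(x,\mathcal B)}(x)\ge\sum_{B\in\mathcal B}\nu(B)-2|\mathcal L|.\tag{13}$$
The dimension is an integer, so it remains to show that the right-hand side is at least $2N-6=2d-1$.

*Step 3: counting.* If $\mathcal L=\emptyset$, then three cores give $w(V)\ge3N$, and (12) suffices. Otherwise consider the tree of $\mathcal L$. Each $W_t$ is a union of blocks. Put $\nu_t=\sum_{B\subseteq W_t}\nu(B)$, so that $\nu_t\ge\frac23w(W_t)$.

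At a leaf, $W_t$ is a wide member of $\mathcal T$. It therefore contains a core, and $\nu_t\ge2N/3>4$. At a node of degree 2, either $W_t$ contains a charged block, or $\nu_t\ge|\delta(W_t)\cap R|$. In both cases $\nu_t\ge2$, using Lemma 3 in the second. Thus all summands on the right of (5) are nonnegative. If there are at least three leaves, (5) gives the required bound
$$6+3(2N/3-4)=2N-6.$$

In the remaining case the tree is a path, with sets $W_0,\dots,W_s$ in this order. Choose cores $U_1\subseteq W_0$ and $U_2\subseteq W_s$, and a third core $U$. Let $a$ and $b$ be the first and last indices $t$ with $U\cap W_t\ne\emptyset$, and put $U'=U\cap(W_a\cup W_b)$. We claim that $w(U')\ge N$. If $a=b$, this holds because $U'=U$.

If $a<b$, let $X=W_0\cup\dots\cup W_a$ and $Y=W_b\cup\dots\cup W_s$. These disjoint sets belong to $\mathcal T$, so they are packed by Lemma 4(a). The set $U\cap X=U\cap W_a$ is nonempty, and it is not all of $X$ because it misses $U_1$. Hence $x(E(U\cap X,X\setminus U))\ge p$. Likewise $x(E(U\cap Y,Y\setminus U))\ge p$. These two edge sets are disjoint. All their edges lie in $\delta(U)$ and have an end in $U'$. At most $\lambda-1$ of the edges belong to $F$, so
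$$w(U')\ge2p-(\lambda-1)\ge d+3>N.$$
This proves the claim.

The sets $U_1,U_2,U'$ are disjoint. The distinct nodes among $0,a,b,s$ therefore have total $\nu$-value at least $\frac23\cdot3N=2N$. Two of them are leaves, and at most two have degree 2. So the right-hand side of (5) is at least $6+2N-8-4=2N-6$. □

### 2.3 The last two cores

When only two cores remain, we no longer need the blocks. Let
$$P'(x)=\{z\in[0,1]^E:\ z_e=x_e\ \ \forall e\notin R,\quad z(\delta(S))\ge\lambda+d-1\ \text{ for all deficient }S\}.$$

**Theorem 3.** *Suppose that there is a deficient set and that there are at most two cores. Then the deficient sets are the members of a chain and their complements. If moreover $x\in P'(x)$, then $\dim_{P'(x)}(x)\ge d$.*

*Proof.* A deficient set and its complement each contain a core. So there are exactly two cores $U_1,U_2$, and every deficient set contains one and avoids the other. If two deficient sets containing $U_1$ were not nested, one of their differences would be a deficient set containing neither core. Hence the deficient sets containing $U_1$ form a chain.

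Let $x\in P'(x)$. Then $y(\delta(S))\ge d$ for every deficient $S$. If no cut constraint is tight, the dimension is $|R|\ge d$. Otherwise choose tight sets $S_1\subset\dots\subset S_s$ of the chain whose vectors form a basis for the tight cut constraints. The dimension is then $|R|-s$.

Put $S_{s+1}=V$ and $\chi(V)=0$. Form a graph $\Gamma$ whose $s$ nodes are the layers $S_{h+1}\setminus S_h$, $1\le h\le s$, and whose edges are the edges of $R$ between these layers. For a component $K$ of $\Gamma$, let $R_K$ be the set of edges of $R$ joining $S_1$ to the layers of $K$.

The vector $\chi(S_h)-\chi(S_{h+1})$ is $+1$ on edges between layer $h$ and $S_h$, is $-1$ on edges between layer $h$ and later layers, and is 0 elsewhere. Its sum over $h\in K$ is therefore the incidence vector of $R_K$. Linear independence gives $R_K\ne\emptyset$, and tightness shows that $y(R_K)$ is an integer. Thus $y(R_K)\le|R_K|-1$. Each component $K$ has at least $|K|-1$ edges, so
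$$|R|-s\ \ge\ \sum_K(|R_K|-1)\ \ge\ \sum_Ky(R_K)\ =\ y(\delta(S_1))\ \ge\ d.\qquad\square$$

## 3 The algorithm

For a polytope $P$, let $\mathrm{Solve}(P)$ return an extreme point minimizing $l^1\cdot z$ over
$$P\cap\{z:l^i\cdot z\le L_i,\ i=2,\dots,d\}.$$
If $P$ contains a point satisfying all $d$ budgets, then the returned point satisfies them too. By Lemma 1, it lies on a face of $P$ of dimension at most $d-1$.

Suppose first that $d\le3$. If $k$ is odd, replace it by $k-1$. Start with $H=\emptyset$. While $(V,H)$ is not $(k-2)$-edge-connected, compute $x=\mathrm{Solve}(P(H))$ and replace $H$ by $\{e:x_e=1\}$. Then output $H$.

Now let $d\ge4$. If $k\le d+7$, output the empty edge set. Otherwise run the algorithm in Figure 1, where deficient sets, cores and light blocks always refer to the current $x$.

> Algorithm **IterativeRelax**:
>
> 1. let $x$ be a solution to (LP), and let $\mathcal B$ be the partition of $V$ into singletons;
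> 2. **while** there are at least three cores **do**
>    - **if** there is a mergeable set $S$ **then** replace the blocks in $S$ by the single block $S$;
>    - **else** $x:=\mathrm{Solve}(P(x,\mathcal B))$;
> 3. **while** there is a deficient set **do** $x:=\mathrm{Solve}(P'(x))$;
> 4. **output** $F=\{e:x_e=1\}$.

**Fig. 1.** The algorithm for Budgeted $k$-ECSS with $d\ge4$ budgets.

## 4 The analysis

We first check that the hypotheses of Section 2 are maintained.

**Lemma 5.** *If $n\ge3$, the state of IterativeRelax is valid initially and after every iteration of step 2. For all $n\ge2$, we have $x\in P'(x)$ throughout step 3, and $x$ satisfies the budgets at all times.*

*Proof.* Suppose that a set $B$ has $|\delta(B)\cap R|\le3$. If $x(\delta(B))\ge k$, then $\varphi(B)>k-3$. If $x(\delta(B))=k$, then also $\varphi(B)+|\delta(B)\cap R|<k+3$. So a light block satisfies (V2) whenever it satisfies the condition that (9) imposes on heavy blocks. In particular, the initial state is valid.

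A call to Solve in step 2 can only enlarge $F$ and shrink $F\cup R$. Hence (V3) is preserved, and light blocks stay light and keep (V2). A block that becomes light was subject to (9) in this call, so it satisfies (V2). Condition (V1) holds because no block becomes heavy.

After a set $S$ is merged, at least three blocks remain, and every wide set was wide before. The new block is packed by Lemma 4(a), contains no deficient set, and has $x(\delta(S))=k$. So the state is valid, whether the new block is light or heavy.

When step 3 begins, every deficient set $T$ has $x(\delta(T))\ge k-\frac{11}2>\lambda+d-1$. This follows from Lemma 4(b), or from (1) if $n=2$. Thus $x\in P'(x)$. This remains true because no new deficient sets appear.

Finally, each call to Solve is made on a polytope containing the current point, so the budgets are preserved. □

**Theorem 4.** *There is a deterministic polynomial time algorithm, with $d$ part of the input, that does the following. Given an instance of Budgeted $k$-ECSS for which (LP) is feasible, it finds a $(k-d-7)$-edge-connected spanning subgraph satisfying all $d$ budgets. For $d\le3$, the subgraph is $(k-2)$-edge-connected if $k$ is even and $(k-3)$-edge-connected if $k$ is odd.*

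*Proof.* Let $d\le3$. A solution to (LP) lies in $P(\emptyset)$, and each computed point lies in the next polytope $P(H)$. So the budgets always hold. By Lemma 1 and Theorem 1, $H$ grows in every iteration. Lengths are nonnegative, so the final $H$ is within the budgets. The polytope $P(H)$ has a polynomial time separation oracle [7, Lemma 3.1], and hence Solve runs in polynomial time by the ellipsoid method [3].

Let $d\ge4$ and $k>d+7$. When IterativeRelax stops, there is no deficient set, so $(V,F)$ is $\lambda$-edge-connected. By Lemma 5, $F$ is within the budgets.

We next bound the number of iterations. Suppose that a call to Solve in step 2 leaves $R$ unchanged. Then $F$, the cores and the polytope $P(x,\mathcal B)$ are unchanged too. By Lemma 1, the new point lies on a face of dimension at most $d-1$. Theorem 2 then gives a mergeable set, so the next iteration is a merge. There are fewer than $n$ merges, and therefore at most $|E|+2n$ iterations of step 2.

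In step 3 there are never three cores, since three disjoint deficient sets would already have been deficient when step 2 ended. By Lemma 1 and Theorem 3, every call to Solve shrinks $R$. So step 3 has at most $|E|$ iterations.

Each iteration can be implemented in polynomial time, as follows.

- *Cores.* To test whether a set $X$ contains a deficient set, contract $V\setminus X$ in $(V,F)$ and compute a minimum cut. Deleting vertices from $X$ while this test succeeds yields a core. We find the first core inside a side of a minimum cut of $(V,F)$, and each further core outside those already found.
- *Mergeable sets.* Contract the blocks and use capacities $x$. For every four distinct blocks $B_1,\dots,B_4$, compute the minimum cut between $B_1\cup B_2$ and $B_3\cup B_4$ whose first side is inclusion-minimal. Every mergeable set contains such a side of cut value $k$, and that side is mergeable as well. So it suffices to test these sides.
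- *Separation over $P(x,\mathcal B)$.* The same cut computations separate (8). Constraints (7) and (9) are explicit, and (10) is separated by submodular function minimization [3].
- *Separation over $P'(x)$.* By Theorem 3 there are fewer than $2n$ deficient sets. We list them by assigning the vertices to the two sides one at a time. A minimum cut computation tells whether a partial assignment extends to a deficient set.

The polytopes depend on $x$ only through its coordinates equal to 0 or 1. All constraints therefore have polynomial encoding length, and Solve runs in polynomial time [3]. □

**Corollary 1.** *(a) The largest edge-connectivity of a spanning subgraph within $d$ nonnegative linear budgets can be approximated in polynomial time with additive error at most $d+7$.*

*(b) Suppose that edges may be bought repeatedly and that some $x\ge0$ satisfies (1) and (2). In time polynomial in $k$ and the input size, one can find a $k$-edge-connected spanning multigraph whose $i$-th length is at most $\bigl(1+\frac{d+7}k\bigr)L_i$ for every $i$.*

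*Proof.* For (a), apply Theorem 4 with the largest integer $k$ for which (LP) is feasible.

For (b), we may assume $x_e\le k$ for all $e$. Put $k'=k+d+7$, and replace each edge $e$ by $k'$ parallel copies, each of value $x_e/k$. This solves (LP) with requirement $k'$ and budgets $(k'/k)L_i$. Now apply Theorem 4. □

Two elementary examples show that the loss must grow linearly with $d$. The second consists of disjoint copies of the standard hardness construction for two-dimensional knapsack; cf. [9].

**Proposition 1.** *(a) For all $k\ge d\ge1$, there is an instance with feasible (LP) in which every spanning subgraph within the budgets has edge-connectivity at most $k-d+1$.*

*(b) Fix $d\ge2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm achieves connectivity $k-\lfloor d/2\rfloor+1$ within the budgets on all instances for which (1)–(3) is feasible.*

*Proof.* Both examples have two vertices, so the connectivity of a subgraph is its number of edges.

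(a) Take $k-d+1$ edges with all lengths zero, and edges $e_1,\dots,e_d$. Let $e_i$ have length 1 in budget $i$ and length 0 in the others, and let $L_i=1-1/d$. Values 1 on the free edges and $1-1/d$ on the $e_i$ solve (LP). No $e_i$ fits within the budgets.

(b) Given positive integers $a_1,\dots,a_{2t}$ with sum $2A$, it is NP-complete to decide whether some $t$ of them sum to $A$ [1]. Take $2t$ edges with length pairs $(a_j,2A-a_j)$, and budgets $(A,2At-A)$. At most $t$ edges fit, and $t$ edges fit exactly when the answer is yes. Use $q=\lfloor d/2\rfloor$ copies of these edges on disjoint pairs of budgets, and put $k=qt$. The best connectivity is $k$ if the answer is yes, and at most $k-q$ otherwise. □

## 5 Conclusions and further questions

For $k\ge d$, the worst-case connectivity loss in rounding the cut relaxation under $d$ hard budgets lies between $d-1$ and $d+7$. For $d=3$ and even $k\ge4$ it is exactly 2. The upper bounds use the budgets only through Lemma 1. The remaining work shows that a point on a low-dimensional face of a suitable relaxation always permits progress.

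Is the loss exactly $d-1$ for all $d\ge3$ and even $k\ge d$? Can an algorithm that is compared only with integral solutions approach the loss $\lfloor d/2\rfloor$ on general graphs? Our implementation uses the ellipsoid method, and we have not shown a strongly polynomial bound like the one in [6]. Finally, Lemma 4 depends on the requirement being uniform. Kumar and Swamy [7] ask for additive guarantees with general pairwise requirements and one cost, and the same question arises for several budgets.
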